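# How Many Spare Agents Can Occam's Razor Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a directed graph from the ordered, anonymous vertex visits of $N$ agents, when the learner allows for $N'\ge N$ agents and returns the smallest graph consistent with the data. We assume unlimited observations, no loops, and a strongly connected true graph on $n$ vertices. We show that the true graph is the unique answer exactly when $N'/N$ is below an integer that depends only on that graph. This *tolerance* is infinite precisely for undirected graphs. Otherwise it lies between $2$ and $n-1$, and both ends are attained. For almost every directed graph it is $(2+\sqrt2+o(1))\log_2 n$. These results rest on a characterization of the wrong graphs that explain all possible observations with finitely many agents, and on a proof that $(n-1)N$ agents then suffice.

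**Key words:** sensor networks, topology inference, directed graphs, cycle factors, random graphs

## 1 Introduction

This paper asks how badly one may overestimate the number of agents in a sensor network before the simplest explanation of the data stops being the true one. The setting is that of Marinakis, Giguère, and Dudek [1]. Indistinguishable agents move through a graph, each vertex reports every visit, and only the order of the reports is kept. Their rule is to return the graph with the fewest edges that explains the reports, and their main theorem says that overestimating the number of agents does no harm.

A small example shows why there is a question. Let one agent circle the one-way triangle $a\to b\to c\to a$, producing $abcabc\ldots$. The odd positions read $acbacb\ldots$ and the even positions read $bacbac\ldots$. Two agents on the reversed triangle therefore explain the same data forever. The argument of [1] certifies an edge by letting an agent walk back and forth along it. This is valid for two-way edges, but the problem is posed for directed graphs, and it leaves one-way edges uncovered.

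We determine what happens in general. Throughout, graphs have no loops, the true graph is strongly connected and has $n$ vertices, and observations are unlimited. There are $N$ true agents and $N'\ge N$ assumed agents.

1. A candidate graph explains all observations for some $N'$ if and only if the vertex set of every true cycle can be partitioned into cycles of the candidate. In that case $N'=(n-1)N$ suffices (Theorem 1). Testing this condition is coNP-complete (Theorem 3).
2. The true graph $G$ is the unique smallest explanation exactly when $N'<\rho(G)N$. Here $\rho(G)=\infty$ if $G$ is undirected, and $2\le\rho(G)\le n-1$ otherwise. Both bounds are sharp. Already at $N'=2N$, a tree can explain a graph with $n^2/4$ edges (Theorem 2 and Lemma 5).
3. For almost every directed graph, $\rho(G)=(2+\sqrt2+o(1))\log_2n$. Beyond this threshold, the only other smallest explanation is $G$ with all its edges reversed (Theorem 5).
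4. The sliding window formulation of [1], with directed candidate edges, has tolerance exactly $2$ on every graph (Theorem 4).

These questions matter because the number of agents is rarely known, and a generous upper bound is the natural substitute. In a road network, or a building with turnstiles, such a bound has a cost that more data cannot remove.

## 2 Background

Makris, Ellis, and Black [2] infer links between cameras from transit times. Marinakis and Dudek [3] combine a probabilistic motion model with a preference for simple explanations. The closest work to ours is [1], which discards timing altogether. Its correctness argument gives the implication "undirected implies $\rho=\infty$" in our Theorem 2.

Batu, Guha, and Kannan [4] and Seroussi, Szpankowski, and Weinberger [5] recover interleaved Markov sources under statistical assumptions on the interleaving. We ask only which sequences are possible. This makes our question one of inclusion between shuffles of regular languages. Eremondi, Ibarra, and McQuillan [6] study such problems for a fixed number of shuffled languages, whereas for us the number of copies is the unknown.

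We borrow three ideas. First, covering a fixed schedule with the fewest agents is a flow or matching problem, as in the work of Dantzig and Fulkerson [7]. Second, our Lemma 7 is a simple analogue of the theorem of Boussaïri, Ille, Lopez, and Thomassé [8] that an indecomposable tournament is determined up to reversal by the vertex sets of its 3-cycles. Third, Kalinowski, Kamčev, and Sudakov [9] obtained the constant $2+\sqrt2$ for the zero forcing number of a random undirected graph, by counting triangular patterns called witnesses. The moment calculations in Section 6 adapt theirs. What we add there is the link between witnesses and the number of agents needed to reverse a graph.

We know of no earlier work that determines how many agents one directed graph needs in order to imitate another.

## 3 Problem Definition

All graphs, including candidates, are directed graphs on a set $V$ of $n\ge2$ vertices, without loops or parallel edges. An edge $uv$ is *two-way* if $vu$ is also an edge, and *one-way* otherwise. A graph is *undirected* if all its edges are two-way. Cycles are directed, have no repeated vertices, and may have length two. The true graph $G$ is strongly connected, and $G^R$ denotes its reversal. Candidates need not be connected.

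For a sequence $O=o_1\ldots o_T$ of vertices, let $c_H(O)$ be the least number of subsequences into which $O$ can be partitioned so that each is a walk of $H$. A single vertex counts as a walk. Given $N\le N'$, we call $H$ *consistent* if
$$c_G(O)\le N\quad\Longrightarrow\quad c_H(O)\le N'\qquad\text{for every finite }O.$$

This definition captures an infinite random observation sequence. Suppose that, whatever the past, each available move of each agent comes next with probability at least some fixed $\varepsilon>0$. From any configuration, a bounded number of moves will position the agents and then produce any given $O$ with $c_G(O)\le N$. So almost surely every such $O$ appears as a consecutive block. A block needs no more agents than a sequence containing it. Hence, almost surely, $N'$ agents on $H$ explain every prefix of the data if and only if $H$ is consistent.

The graph $G$ is always consistent. We say the smallest graph rule is *correct* if $G$ is the unique consistent graph with the fewest edges. Define
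$$\kappa(G,H)=\sup\{c_H(w): w\text{ is a finite walk of }G\},$$
$$\rho(G)=\min\{\kappa(G,H):H\ne G,\ |E(H)|\le|E(G)|\}.$$
Both may be infinite. We call $\rho(G)$ the *tolerance* of $G$.

## 4 Correctness of the Smallest Graph

### 4.1 Counting the Agents Needed

Fix a candidate $H$. For $A\subseteq V$, let $\Gamma(A)$ be the set of vertices having an edge of $H$ into $A$, and put
$$f_A=\mathbf 1_A-\mathbf 1_{\Gamma(A)}.$$
Intuitively, a visit to $A$ uses up an agent, and a visit to $\Gamma(A)$ supplies one. A *chain* is a sequence $A_1\supseteq\dots\supseteq A_T$ of subsets of $V$. Its *score* on $O$ is $\sum_t f_{A_t}(o_t)$.

**Lemma 1.** *The number $c_H(O)$ is the largest score of a chain on $O$.*

*Proof.* Take two copies of the positions $1,\dots,T$. Join $s$ in the first copy to $t$ in the second when $s<t$ and $o_so_t\in E(H)$. Partitions of $O$ into $k$ walks correspond to matchings of size $T-k$. For a set $X$ in the second copy, let $P(X)$ be its neighbourhood. The deficiency form of Hall's theorem [10] says that a largest matching has size $T-\max_X(|X|-|P(X)|)$. Thus
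$$c_H(O)=\max_X\big(|X|-|P(X)|\big).$$

Given $X$, set $A_s=\{o_t:t\in X,\ t\ge s\}$. Then $o_t\in A_t$ for all $t\in X$. Since $H$ has no loops, $o_s\in\Gamma(A_s)$ exactly when $s\in P(X)$. So this chain scores at least $|X|-|P(X)|$.

Conversely, given a chain, set $X=\{t:o_t\in A_t\}$. If $s\in P(X)$, then $o_s$ has an edge to some $o_t\in A_t\subseteq A_s$, so $o_s\in\Gamma(A_s)$. Hence the score is at most $|X|-|P(X)|$. ∎

One might expect many imitating agents to save effort by sharing their work. In the worst case they save nothing.

**Lemma 2.** *The graph $H$ is consistent if and only if $N'\ge N\kappa(G,H)$.*

*Proof.* For sufficiency, explain each true agent's walk separately. For necessity, take a walk $w$ of $G$ and repeat each of its entries $N$ times. This sequence is produced by $N$ agents moving in lockstep. Repeating each set of an optimal chain for $w$ likewise gives a chain of score $Nc_H(w)$. By Lemma 1, $N'\ge Nc_H(w)$. ∎

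### 4.2 Graphs That Are Never Refuted

A *cycle factor* of $H$ on $S\subseteq V$ is a partition of $S$ into cycles of $H$. Equivalently, it is a permutation $\sigma$ of $S$ with $\sigma(v)v\in E(H)$ for all $v\in S$. We say that $H$ *covers* $G$ if it has a cycle factor on the vertex set of every cycle of $G$.

**Lemma 3.** *If $H$ does not cover $G$, then $\kappa(G,H)=\infty$.*

*Proof.* Let $S$ be the vertex set of a cycle of $G$ on which $H$ has no cycle factor. Hall's theorem gives $A\subseteq S$ with $|\Gamma(A)\cap S|<|A|$. On the walk that goes $k$ times around this cycle, the constant chain $A$ scores at least $k$. ∎

For the converse, the obvious plan is to split a walk into cycles and imitate each one. However, many cycles can be unfinished at once, and they may all need agents from the same vertex. The next lemma shows that fewer than one agent per vertex is nevertheless enough.

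**Lemma 4.** *If $H$ covers $G$, then $\kappa(G,H)\le n-1$.*

*Proof.* Define the $A$-weight of a walk to be the sum of $f_A$ over its entries. If $S$ is the vertex set of a cycle of $G$, a cycle factor maps $A\cap S$ injectively into $\Gamma(A)\cap S$. So $\sum_{v\in S}f_A(v)\le0$, and erasing a cycle from a walk of $G$ never lowers its $A$-weight.

Let $\varphi_A(v)$ be the largest $A$-weight of a walk of $G$ starting at $v$. By the above, it is finite and is attained by a path without repeated vertices. Put
$$\Psi_A(v)=\varphi_A(v)+|\Gamma(A)|.$$
This potential has three properties.

(i) *If $uv\in E(G)$, then $f_A(u)\le\Psi_A(u)-\Psi_A(v)$.* To see this, prepend $u$ to an optimal walk from $v$.

(ii) *If $A'\subseteq A$, then $\Psi_{A'}(v)\le\Psi_A(v)$.* Indeed, $f_{A'}-f_A\le\mathbf 1_{\Gamma(A)\setminus\Gamma(A')}$. An optimal path for $A'$ visits each vertex at most once, so $\varphi_{A'}(v)\le\varphi_A(v)+|\Gamma(A)|-|\Gamma(A')|$.

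(iii) *$\Psi_A(v)\le n$.* A path has weight at most $|A\setminus\Gamma(A)|$, and this set is disjoint from $\Gamma(A)$.

Now take a walk $w_1\ldots w_T$ of $G$ and a chain. Empty sets contribute nothing to the score, so after truncation we may assume $A_T\ne\emptyset$. Every vertex lies on a cycle of $G$, and hence on a cycle of $H$. Therefore $|\Gamma(A_T)|\ge1$, which gives
$$f_{A_T}(w_T)\le\varphi_{A_T}(w_T)\le\Psi_{A_T}(w_T)-1.$$
For $t<T$, properties (i) and (ii) give
$$f_{A_t}(w_t)\le\Psi_{A_t}(w_t)-\Psi_{A_{t+1}}(w_{t+1}).$$
Summing, the score is at most $\Psi_{A_1}(w_1)-1\le n-1$. Lemma 1 completes the proof. ∎

Lemmas 2, 3 and 4 together give our first theorem.

**Theorem 1.** *Let $G$ be strongly connected. If $H$ covers $G$, then $H$ is consistent whenever $N'\ge(n-1)N$. Otherwise $H$ is inconsistent for all $N'\ge N\geq 1$.*

### 4.3 Impact of Overestimation on the Solution

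We next build graphs with the smallest and the largest finite tolerance.

**Lemma 5.** *For each even $n\ge8$ there is a strongly connected $G$ with $n^2/4$ edges, and an undirected tree $H$ with $2n-2$ directed edges, such that $\kappa(G,H)\le2$.*

*Proof.* Write $n=2m+2$ and use vertices $g,h,a_1,\dots,a_m,b_1,\dots,b_m$. Give $G$ the edges $ga_i$, $a_ib_j$, $b_jh$ for all $i,j$, and the edge $hg$. There are $(m+1)^2=n^2/4$ of them. In $H$, use two-way edges to join $g$ to every $a_i$, $h$ to every $b_j$, and $g$ to $h$.

In any walk of $G$, the visits to $\{g,a_1,\dots,a_m\}$ alternate between $g$ and the $a_i$, so they form a walk of $H$. The remaining visits alternate between $h$ and the $b_j$, and form a second walk of $H$. ∎

**Lemma 6.** *For each $n\ge3$ there is a strongly connected $G$ with $\rho(G)=n-1$.*

*Proof.* Take a one-way path $v_1\to\dots\to v_{n-1}$ and a hub $h$ joined to every $v_i$ by two-way edges. Suppose $H$ covers $G$ and has no more edges than $G$.

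The 2-cycles force $H$ to contain all edges at $h$. The cycle $hv_iv_{i+1}$ forces an edge between $v_i$ and $v_{i+1}$, because a cycle factor on three vertices is a 3-cycle. By counting, $H$ has exactly one edge on each such pair and no further edges.

Now consider the cycle $hv_iv_{i+1}v_{i+2}$. If both path edges of $H$ point into $v_{i+1}$, then $h$ is the only in-neighbour of $v_i$ and of $v_{i+2}$ among these four vertices. If both point out of $v_{i+1}$, then $h$ is their only out-neighbour. Either case rules out a cycle factor. So the path is oriented uniformly, and $H\in\{G,G^R\}$.

By Lemma 3, $\rho(G)=\kappa(G,G^R)$. No entry of the walk $v_1\ldots v_{n-1}$ has an edge of $G^R$ to a later entry, so $\kappa(G,G^R)\ge n-1$. The reversal of any graph covers it, so Lemma 4 gives equality. ∎

**Theorem 2.** *Let $G$ be strongly connected and $N\le N'$. The smallest graph rule is correct if and only if $N'<\rho(G)N$. If $G$ is undirected, then $\rho(G)=\infty$. Otherwise*
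$$2\le\rho(G)\le n-1.$$
*The lower bound is attained for every even $n\ge8$, and the upper bound for every $n\ge3$.*

*Proof.* The first assertion follows from Lemma 2. Any $H\ne G$ with $|E(H)|\le|E(G)|$ misses an edge $uv$ of $G$. The walk $uv$ then needs two agents on $H$, so $\rho(G)\ge2$.

If $G$ is undirected, then $u$ and $v$ form a 2-cycle of $G$ on which $H$ has no cycle factor, and Lemma 3 gives $\rho(G)=\infty$. Otherwise $G^R$ differs from $G$, has the same number of edges, and covers $G$. Lemma 4 gives $\rho(G)\le n-1$. Sharpness follows from Lemmas 5 and 6. ∎

Thus the guarantee of [1] holds for all strongly connected directed graphs when $N\le N'<2N$, and this range cannot be extended. Lemma 5 also shows that the bound $n-1$ is not the only thing at stake: at $N'=2N$, the rule may omit all but a vanishing fraction of the true edges.

### 4.4 Difficulty of Testing a Candidate

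Whether $H$ explains one given sequence is a matching problem. Whether it explains all of them is harder.

**Theorem 3.** *Given a strongly connected $G$ and a graph $H$, deciding whether $\kappa(G,H)<\infty$ is coNP-complete, even for undirected $H$.*

*Proof.* By Lemmas 3 and 4, the question is whether $H$ covers $G$. A cycle with no cycle factor certifies a negative answer and can be checked by matching, so the problem is in coNP.

For hardness, take a CNF formula with $r\ge3$ variables and $m\ge1$ nonempty clauses. Add the $r$ clauses $x_i\vee\neg x_i$. Create a *choice vertex* for each occurrence of a literal in the resulting $r+m$ clauses. Create also a set $W$ consisting of $2r$ *literal vertices* and $m-1$ *spare vertices*.

In $G$, run a directed path through $W$. Add edges from its last vertex to all choices of the first clause, from all choices of each clause to all choices of the next, and from all choices of the last clause to the first vertex of the path. Then $G$ is strongly connected. The vertex sets of its cycles are the sets $W\cup Q$, where $Q$ contains one choice from each clause.

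In the undirected graph $H$, make $W$ a clique, and join each choice vertex to its literal vertex and to every spare vertex.

Let $d$ be the number of distinct literals used by $Q$. The added clauses ensure $d\ge r$. Some $Q$ has $d=r$ exactly when the formula is satisfiable.

- If $d=r$, the $r+m$ vertices of $Q$ have only $r+m-1$ neighbours in $H$. There is no cycle factor on $W\cup Q$.
- If $d>r$, pair $r+1$ vertices of $Q$ with distinct literal vertices, and pair the other $m-1$ with the spare vertices. These pairs are 2-cycles. The remaining $r-1\ge2$ literal vertices form one more cycle.

So $H$ covers $G$ exactly when the formula is unsatisfiable. ∎

## 5 Tolerance of the Sliding Window

The algorithms of [1] replace consistency with a set-covering condition. Say that $H$ *passes the window test* if, in every sequence produced by $N$ agents on $G$, each block of $N'+1$ consecutive observations contains some $u$ before some $v$ with $uv\in E(H)$. For directed candidates, this relaxation loses all tolerance beyond the factor two.

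**Theorem 4.** *Let $G$ be strongly connected and $N\le N'$. If $N'<2N$, then $G$ is the unique smallest graph that passes the window test. If $N'\ge2N$, then $G$ still passes after the deletion of any one edge.*

*Proof.* The graph $G$ passes because some agent appears twice in each block. Suppose $N'<2N$ and $uv\in E(G)$. The sequence consisting of $N$ copies of $u$ followed by $N$ copies of $v$ contains a block whose only candidate edge is $uv$. So every graph that passes contains $G$.

If $N'\ge2N$, then in each block some agent makes three successive visits $x,y,z$. The edges $xy$ and $yz$ are distinct because $x\ne y$, so one of them survives any single deletion. ∎

This failure does not arise when both $G$ and the candidates are restricted to undirected graphs. In that case the back-and-forth walk of [1] forces every edge.

## 6 Random Networks

We now find the tolerance of a typical graph. Fix $p\in(0,1)$, and make each ordered pair of distinct vertices an edge of $G$ independently with probability $p$. Put
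$$q=1-p,\qquad L=\frac{\log n}{\log(1/q)}.$$
An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. For $p=1/2$ all graphs on $V$ are equally likely, and $L=\log_2n$.

### 6.1 The Reversal Is the Only Rival

**Lemma 7.** *W.h.p., $G$ is strongly connected, $G\ne G^R$, and the only graphs that cover $G$ with at most $|E(G)|$ edges are $G$ and $G^R$.*

*Proof.* Fix vertices with $z_1\ne z_2$ and $z_7\ne z_8$. Call a quadruple $z_3,z_4,z_5,z_6$ of distinct further vertices a *link* if the eleven pairs
$$z_iz_{i+1}\ \ (2\le i\le6),\qquad z_{i+2}z_i\ \ (1\le i\le6)$$
are all one-way edges. The underlying unordered pairs are distinct, so this has probability $(pq)^{11}$. Disjoint quadruples give independent events. The probability that some choice of $z_1,z_2,z_7,z_8$ has no link is therefore at most
$$n^4\big(1-(pq)^{11}\big)^{\lfloor(n-4)/4\rfloor}=o(1).$$

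Assume every choice has a link. Then $G$ is strongly connected and has a one-way edge. Call a 3-cycle of one-way edges a *triangle*. If $z_1z_2$ and $z_7z_8$ are one-way edges, then $z_iz_{i+1}z_{i+2}$, for $1\le i\le6$, are triangles, and consecutive ones share an edge. In particular, every one-way edge lies in a triangle.

Let $H$ cover $G$ with at most $|E(G)|$ edges. It contains all two-way edges of $G$, and it contains each triangle or its reversal. By counting, $H$ has exactly one edge on the endpoints of each one-way edge of $G$, and no further edges. So each triangle is either entirely kept or entirely reversed. The links force the same choice on all one-way edges. ∎

### 6.2 Number of Agents Needed for Reversal

Adapting the terminology of [9], a *$k$-witness* is a pair of vertex sequences $a_1,\dots,a_k$ and $b_1,\dots,b_k$ such that
$$a_ib_i\in E(G)\ \text{ for all }i,\qquad a_jb_i\notin E(G)\ \text{ for all }j>i.$$
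The $a_i$ are necessarily distinct, as are the $b_i$. Let $\tau(G)$ be the largest size of a witness. In this subsection $H=G^R$, so $\Gamma(A)$ is the set of out-neighbours of $A$ in $G$.

**Lemma 8.** *Every strongly connected $G$ satisfies $\kappa(G,G^R)\le\tau(G)$.*

*Proof.* Take a walk $w_1\ldots w_T$ of $G$ and a chain. Extend the walk by one vertex $w_{T+1}$, and set $A_{T+1}=\emptyset$. The score is at most
$$\sum_{t=1}^T\Big(\mathbf 1_{A_t}(w_t)-\mathbf 1_{\Gamma(A_{t+1})}(w_{t+1})\Big).$$
Let $t_1<\dots<t_k$ index the positive terms, so that the score is at most $k$. Put $a_i=w_{t_i}$ and $b_i=w_{t_i+1}$. Then $a_ib_i\in E(G)$. For $j>i$ we have $a_j\in A_{t_j}\subseteq A_{t_i+1}$, while $b_i\notin\Gamma(A_{t_i+1})$. Hence $a_jb_i\notin E(G)$, and these sequences form a $k$-witness. Lemma 1 completes the proof. ∎

**Lemma 9.** *For fixed $\varepsilon>0$, w.h.p. $\tau(G)\le(2+\sqrt2+\varepsilon)L$.*

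*Proof.* Let $k=\lceil(2+\sqrt2+\varepsilon)L\rceil$ and $\ell=\lceil k/\sqrt2\rceil$. From a $k$-witness, keep only the last $\ell$ vertices $a_j$ and the first $\ell$ vertices $b_i$. The number of retained index pairs with $j>i$ is
$$\ell^2-\binom{2\ell-k+1}{2}=(\sqrt2-1)k^2+O(k).$$
At most $\ell$ of these have $a_j=b_i$, and the rest specify distinct non-edges. So the probability that a $k$-witness exists is at most
$$n^{2\ell}q^{(\sqrt2-1)k^2-O(k)}=q^{\,k((\sqrt2-1)k-\sqrt2L-O(1))}.$$
This tends to zero, since $(\sqrt2-1)(2+\sqrt2)=\sqrt2$. ∎

A witness alone does not give a lower bound on $\kappa$. A walk through it must also pass between its edges without supplying agents to the imitation. We arrange this by routing the walk through a single hub.

**Lemma 10.** *For fixed $\varepsilon\in(0,1)$, w.h.p. $\kappa(G,G^R)\ge k$, where $k=\lfloor(2+\sqrt2-\varepsilon)L\rfloor$.*

*Proof.* Fix a vertex $h$ and reveal the edges at $h$. Let $Y$ be the set of $y$ for which $hy$ is a one-way edge, and $X$ the set of $x$ for which $xh$ is a one-way edge. These sets are disjoint, and w.h.p. each has at least $pqn/2$ vertices. Choose disjoint sets $Y_1,\dots,Y_k\subseteq Y$ and $X_1,\dots,X_k\subseteq X$, each of size $m=\lfloor pqn/(2k)\rfloor$. The edges from $Y$ to $X$ are still unrevealed.

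*Finding a witness.* Let $Z$ count the $k$-witnesses with $a_j\in Y_j$ and $b_i\in X_i$ for all $i,j$. For $I,J\subseteq\{1,\dots,k\}$, put
$$\sigma=|I|+|J|,\qquad e(I,J)=|\{(i,j)\in I\times J:j\ge i\}|.$$
Let $\theta=1-1/\sqrt2=1/(2+\sqrt2)$ and $K=k+1$. As in [9, Lemma 3.4], we claim that
$$e(I,J)\le\theta K\sigma.$$
For given sizes, $e(I,J)$ is largest when $I$ is an initial segment and $J$ is a final segment. If $\sigma\le K$, then $e(I,J)\le\sigma^2/4\le\theta K\sigma$, since $\theta>1/4$. If $\sigma>K$, the arithmetic–geometric mean inequality gives
$$e(I,J)\le\frac{\sigma^2}4-\binom{\sigma-k}{2}\le\sigma K-\Big(\frac{\sigma^2}4+\frac{K^2}2\Big)\le\theta K\sigma.$$

Consider two choices of the $2k$ vertices that agree in $b_i$ exactly for $i\in I$, and in $a_j$ exactly for $j\in J$. At most a fraction $m^{-\sigma}$ of all pairs of choices are of this type. The two choices impose identical requirements on $e(I,J)$ vertex pairs, of which at most $\sigma$ must be edges. All their other requirements concern distinct pairs. Therefore
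$$\frac{\mathbb E Z^2}{(\mathbb EZ)^2}\le\sum_{I,J}(pm)^{-\sigma}q^{-e(I,J)}\le(1+\delta)^{2k},\qquad\delta=\frac{q^{-\theta K}}{pm}.$$
Since $\theta k\le(1-\theta\varepsilon)L$, we have $\delta=O(kn^{-\theta\varepsilon})$. The ratio tends to one, so w.h.p. $Z>0$.

*Building the walk.* Given such a witness, consider the walk
$$h\,a_1b_1\;h\,a_2b_2\;\cdots\;h\,a_kb_k$$
of $G$. Let $D_i=\{h,a_i,\dots,a_k\}$ and $D_{k+1}=\{h\}$. Use the chain that equals $D_i$ at the $i$th visit to $h$ and at $a_i$, and equals $D_{i+1}$ at $b_i$.

- Each visit to $h$ scores $1$, because $h\in D_i$ and no vertex of $D_i$ has an edge to $h$.
- The visit to $a_i$ scores at least $0$, because $a_i\in D_i$.
- The visit to $b_i$ scores $0$, because neither $h$ nor any $a_j$ with $j>i$ has an edge to $b_i$.

The total is at least $k$, and Lemma 1 applies. ∎

### 6.3 The Threshold

Lemmas 3 and 7 give $\rho(G)=\kappa(G,G^R)$ w.h.p., and Lemmas 8, 9 and 10 estimate this number. Together with Lemma 2, they prove the following.

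**Theorem 5.** *For fixed $p\in(0,1)$, w.h.p. the random graph $G$ is strongly connected and*
$$\rho(G)=\big(2+\sqrt2+o(1)\big)\frac{\log n}{\log(1/(1-p))}.$$
*Moreover, w.h.p. the following holds simultaneously for all $N\le N'$. If $N'<\rho(G)N$, then $G$ is the unique smallest consistent graph. If $N'\ge\rho(G)N$, then the smallest consistent graphs are exactly $G$ and $G^R$.*

## 7 Conclusion

With unlimited observations of a strongly connected graph, the smallest graph rule tolerates an overestimate of the number of agents up to a factor determined by that graph alone. The factor is two in the worst case, logarithmic for almost every graph, and at most $n-1$ as soon as one edge is one-way. The directed sliding window formulation achieves only the worst-case factor, so on typical graphs it is strictly weaker than the rule it relaxes.

These are limits on inference by consistency. They do not exclude statistical methods that use a model of the agents' motion. Two questions remain open here. The first is whether $\kappa(G,H)\le k$ can be tested in polynomial time for fixed $k\ge2$. The second is the tolerance of sparse random graphs, where most edges lie in no triangle and the proof of Lemma 7 no longer applies.
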